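# Total stability and integral action for nonsmooth discrete-time systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees of a control design are useful only if they survive model errors. In discrete time, an exponentially stable equilibrium is known to persist when the model is continuously differentiable, or a contraction, near that equilibrium. We remove both requirements. First, we consider any continuous system with an asymptotically stable equilibrium, and mismatches that have small amplitude and a small Lipschitz constant near it. We give necessary and sufficient conditions for all perturbed systems to have an exponentially stable equilibrium with common overshoot and decay rate, and we characterize the exact range of Lipschitz constants for which this holds. It is enough to test constant disturbances. Then, we show that common overshoot and rate are automatic for $C^1$ plants under continuous piecewise affine feedback, but not for general Lipschitz systems. Finally, we obtain robust regulation by integral action for nonsmooth closed loops that meet our conditions.

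## 1. Introduction

A feedback law is designed on a model and applied to a plant that differs from it. The difference usually moves the equilibrium, so one needs to know that a new equilibrium exists, is stable, and attracts the intended initial conditions. With integral action, these facts give zero steady-state error. They are normally obtained by linearization. However, many closed loops have no Jacobian at the operating point. This happens with asymmetric actuators, with constraints about to become active, and with rectifier networks.

Robustness to unstructured model differences is known as total stability and goes back to Dubosin, Gorsin and Malkin (see [2]). Astolfi and Praly [3] proved the persistence of an exponentially stable equilibrium in continuous time. The closest work to ours is the discrete-time theorem of Zoboli, Astolfi and Andrieu [1, Theorem 1]. It assumes that both models are $C^1$ near a locally exponentially stable equilibrium, and that their values and Jacobians are close.

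Without differentiability, sufficient conditions are available. Bortolan et al. [4] treat hyperbolic linear maps with a small Lipschitz remainder, and La Guardia and Pires [5] also treat local contractions. For stable equilibria, these conditions amount to contraction in a suitable norm, whose robustness is well understood [6, 7]. Nominal stability alone is not enough. Simpson [8, 9] shows that a stable fixed point on a switching manifold leaves a small attractor after perturbation, but that this attractor can be chaotic. We are not aware of a necessary and sufficient condition for persistence in the nonsmooth case.

This paper gives one. We call total stability *uniform* when the overshoot and decay rate do not depend on the perturbation. For a continuous system with an asymptotically stable origin, Theorem 1 characterizes this property through *tangent maps*, which replace the Jacobian. It also determines exactly which Lipschitz constants of the mismatch are tolerated. The criterion covers systems that are neither differentiable nor contracting. For a class that includes $C^1$ plants under continuous piecewise affine feedback, Theorem 2 shows that the criterion is necessary even without uniformity. Theorem 3 shows that this last statement fails for general Lipschitz maps, for which we do not characterize the nonuniform property.

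Several ingredients have precedents. Stability under every constant input is a usual hypothesis in low-gain integral control [10, 11] and in equilibrium-free analysis [12]. Difference quotients with a moving base point, combined with invariance of domain, underlie Kummer's inverse function theorem [13]. Deriving exponential estimates from the absence of bounded solutions follows the linear theory of Sacker and Sell [14].

Section 2 contains the total stability results, Section 3 treats integral action, and Section 4 concludes.

### 1.1. Notation

Unless stated otherwise, $|\cdot|$ is the Euclidean norm or the induced matrix norm. The closed ball of radius $r$ about the origin is $\mathcal B_r$. The nearest-point projection onto it, which is $1$-Lipschitz, is $\pi_r$. We write $\operatorname{Lip}(F;\mathcal X)$ for the Lipschitz constant of $F$ on $\mathcal X$, and omit $\mathcal X$ when it is the whole space. The $k$-th iterate of $F$ is $F^k$.

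A *solution* of $F$ satisfies $x_{k+1}=F(x_k)$ for $k\ge0$. It is *complete* if it is defined and satisfies this relation for all $k\in\mathbb Z$. For a continuous map, an asymptotically stable equilibrium attracts each compact subset of its domain of attraction uniformly. Hence such a subset contains no complete solution other than the equilibrium.

## 2. Total stability results

We compare the nominal system
$$x^+=f(x),\tag{1}$$
where $f:\mathbb R^n\to\mathbb R^n$, with a perturbed system
$$x^+=\hat f(x).\tag{2}$$

**Assumption 1.** The map $f$ is continuous, and the origin is an asymptotically stable equilibrium of (1) with domain of attraction $\mathcal A$. The sets $\underline{\mathcal C}\subseteq\overline{\mathcal C}\subset\mathcal A$ are compact neighborhoods of the origin. The set $\mathcal D\supseteq\overline{\mathcal C}$ satisfies $f^k(\overline{\mathcal C})\subset\operatorname{int}\mathcal D$ for all $k\ge1$.

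We call $\hat f:\mathbb R^n\to\mathbb R^n$ a *$(\delta,\ell)$-perturbation* if
$$|\hat f(x)-f(x)|\le\delta\quad\forall x\in\mathcal D,\qquad \operatorname{Lip}(\hat f-f;\underline{\mathcal C})\le\ell.\tag{3}$$
Such a map may be discontinuous outside $\underline{\mathcal C}$.

**Definition 1.** System (1) is *totally stable with tolerance $\ell\ge0$* if, for some $\delta>0$, every $(\delta,\ell)$-perturbation has a locally exponentially stable equilibrium $x_e\in\operatorname{int}\underline{\mathcal C}$ whose domain of attraction contains $\overline{\mathcal C}$. It is *uniformly* so if $\delta$ can be chosen together with $M\ge1$ and $\lambda\in(0,1)$, independent of $\hat f$, such that
$$|\hat f^k(x)-x_e|\le M\lambda^k|x-x_e|\qquad\forall x\in\overline{\mathcal C},\ k\ge0.\tag{4}$$

**Remark 1.** If $\overline{\mathcal C}$ is forward invariant, then $\mathcal D$ can be any neighborhood of it. If $f(\overline{\mathcal C})\subset\operatorname{int}\overline{\mathcal C}$, one can take $\mathcal D=\overline{\mathcal C}$. The statement of [1, Theorem 1] takes $\mathcal D=\overline{\mathcal C}$ for every forward invariant compact set, but some extra room is needed. Indeed, let $f(x)=x/2$ and $\overline{\mathcal C}=[-1,1]\cup\{2\}$. For any $\delta\in(0,1)$, a smooth $\hat f$ can equal $f$ on $[-1,1]$ and satisfy $\hat f(2)=\hat f(1+\delta)=1+\delta$. We read that theorem with this correction.

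The following confinement property is classical (compare [9, Theorem 2.4]).

**Lemma 1.** *Let Assumption 1 hold. For every $r>0$ there exist $r_0\in(0,r]$, an integer $T\ge1$ and $\delta_0>0$ such that every map $F$ with $|F-f|\le\delta_0$ on $\mathcal D$ satisfies*

- *$F^k(\mathcal B_{r_0})\subseteq\mathcal B_r$ for all $k\ge0$;*
- *$F^T(\overline{\mathcal C})\subseteq\mathcal B_{r_0}$;*
- *$|F^k-f^k|\le r$ on $\overline{\mathcal C}$ for all $k\le T$.*

*Proof.* Choose $r_0$ with $\mathcal B_{r_0}\subseteq\overline{\mathcal C}$ and $f^k(\mathcal B_{r_0})\subseteq\mathcal B_{r/2}$ for all $k\ge0$. Choose $T$ with $f^T(\overline{\mathcal C})\subseteq\mathcal B_{r_0/2}$. For some $r'\in(0,r_0/2]$, the closed $r'$-neighborhood of $\bigcup_{k=1}^Tf^k(\overline{\mathcal C})$ lies in $\mathcal D$, and $f$ is uniformly continuous there. For small $\delta_0$, induction on $k$ gives $|F^k-f^k|\le r'$ on $\overline{\mathcal C}$ for $k\le T$. The last two claims follow. The first follows by restarting from $\mathcal B_{r_0}$ every $T$ steps. ∎

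### 2.1. A necessary and sufficient condition

For a map $F$, a point $a$ and a scale $\varepsilon>0$, define
$$F_{a,\varepsilon}(y):=\frac{F(a+\varepsilon y)-F(a)}{\varepsilon}.\tag{5}$$
A *tangent map* of $f$ is a locally uniform limit of $f_{a_j,\varepsilon_j}$ with $a_j\to0$ and $\varepsilon_j\to0$. We denote the set of tangent maps by $\mathcal T$. The base point is allowed to move because the equilibrium moves under perturbation.

Suppose that $f$ is Lipschitz near the origin. By the Arzelà–Ascoli theorem, every such sequence has a convergent subsequence. The tangent maps vanish at zero and share a global Lipschitz constant. A diagonal argument shows that $\mathcal T$ is sequentially compact. Moreover, $g\in\mathcal T$ implies $g_{0,\varepsilon}\in\mathcal T$ for every $\varepsilon>0$.

Set
$$\mathcal F_\ell:=\{g+q:\ g\in\mathcal T,\ q(0)=0,\ \operatorname{Lip}(q)\le\ell\}.$$
We call $\ell\ge0$ *admissible* if no element of $\mathcal F_\ell$ has a nonzero bounded complete solution, and we define
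$$\ell^*:=\inf\{\ell\ge0:\ \ell\text{ is not admissible}\}.\tag{6}$$
The choice $q=\mathrm{id}-g$ shows that $\ell^*$ is finite. We can now state the main result.

**Theorem 1.** *Let Assumption 1 hold. The following statements are equivalent.*

*(a) The map $f$ is Lipschitz near the origin, and no tangent map has a nonzero bounded complete solution.*

*(b) The map $f$ is Lipschitz near the origin, and every solution of every tangent map converges to zero.*

*(c) There exist $\delta>0$, $M\ge1$ and $\lambda\in(0,1)$ such that, for every constant $b\in\mathcal B_\delta$, the map $\hat f=f+b$ has an equilibrium satisfying (4).*

*(d) System (1) is uniformly totally stable with some positive tolerance.*

*When they hold, $\ell^*>0$, and (1) is uniformly totally stable with tolerance $\ell$ if and only if $\ell<\ell^*$. For each such $\ell$, one can choose $\delta$ and $\gamma>0$ so that every $(\delta,\ell)$-perturbation also satisfies*
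$$|x_e|\le\gamma|\hat f(0)|.\tag{7}$$

*Proof.* In Steps 1–4 we assume that $f$ is Lipschitz near the origin and that $\ell$ is admissible. We prove uniform total stability, and (7), with some tolerance $\ell'>\ell$. Since no contraction is available, we first prove exponential stability of any nearby equilibrium, and then deduce that one exists. Steps 5 and 6 give the remaining implications.

**Step 1: Local analysis.** Fix $R>0$ such that $\mathcal B_R\subset\operatorname{int}\underline{\mathcal C}$ and $f$ is Lipschitz on $\mathcal B_R$. Put $L:=\operatorname{Lip}(f;\mathcal B_R)+\ell+1$.

We claim that some positive integer $N\ge1/R$ has the following property, where $r:=1/N$ and $\ell':=\ell+1/N$. If $F=f+p$ with $\operatorname{Lip}(p)\le\ell'$, if $a\in\mathcal B_r$ is an equilibrium of $F$, and if a solution $(x_k)$ of $F$ stays in $\mathcal B_r$, then
$$|x_N-a|\le\tfrac12\sup_{k\ge0}|x_k-a|.\tag{8}$$

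Otherwise, every large $N$ has a counterexample $p^{(N)},a_N,x^{(N)}$. Let $\varepsilon_N\in(0,2/N]$ be the corresponding supremum. The sequence
$$y_k^{(N)}:=\big(x^{(N)}_{N+k}-a_N\big)/\varepsilon_N,\qquad k\ge-N,$$
is a solution of $f_{a_N,\varepsilon_N}+p^{(N)}_{a_N,\varepsilon_N}$. It lies in $\mathcal B_1$ and satisfies $|y_0^{(N)}|>1/2$. Along a subsequence, these maps converge locally uniformly to an element of $\mathcal F_\ell$, and $y_k^{(N)}$ converges for each $k\in\mathbb Z$. The limit is a nonzero bounded complete solution, contrary to admissibility.

**Step 2: Exponential estimate.** Let $F$, $a$ and $(x_k)$ be as in the claim, and set $m_k:=\sup_{i\ge k}|x_i-a|$. Applying (8) to the shifted solutions gives $m_{k+N}\le m_k/2$. In particular,
$$m_0=\max_{i<N}|x_i-a|\le L^N|x_0-a|.$$
With $M_0:=2L^N$ and $\lambda:=2^{-1/N}$, we obtain
$$|x_k-a|\le M_0\lambda^k|x_0-a|.\tag{9}$$

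**Step 3: Existence of the equilibrium.** Apply Lemma 1 to $r$, obtaining $r_0,T,\delta_0$. Choose $r_1\in(0,r_0/2]$ such that $|a-f(a)|\le\delta_0/2$ on $\mathcal B_{r_1}$. Choose an integer $K$ with $M_0\lambda^K\le1/2$, and set
$$\gamma:=2KL^K,\qquad\delta:=\min\{\delta_0/4,\ r_1/(2\gamma)\}.$$
Let $\hat f$ be a $(\delta,\ell')$-perturbation. Define $p:=(\hat f-f)\circ\pi_R$ and $H(x):=x-\hat f(x)$. Then $|p|\le\delta$, $\operatorname{Lip}(p)\le\ell'$, and $\hat f=f+p$ on $\mathcal B_R$.

Take $a,x\in\mathcal B_{r_1}$. The map $F:=f+p+H(a)$ fixes $a$ and satisfies $|F-f|\le2\delta+\delta_0/2\le\delta_0$. By Lemma 1, its solution from $x$ stays in $\mathcal B_r$, so (9) gives $|x_K-a|\le|x-a|/2$. Moreover,
$$|x_{k+1}-x_k|\le L^k|F(x)-x|=L^k|H(x)-H(a)|.$$
Summing over $k<K$ gives $|x-a|\le KL^K|H(x)-H(a)|+|x-a|/2$. Therefore
$$|x-a|\le\gamma|H(x)-H(a)|\qquad\forall x,a\in\mathcal B_{r_1}.\tag{10}$$

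Thus $H$ is continuous and injective on $\mathcal B_{r_1}$. By invariance of domain, $H(\operatorname{int}\mathcal B_{r_1})$ is open. Let $\mathcal W$ be the open ball of radius $r_1/\gamma$ about $H(0)$. By (10), it does not meet $H(\partial\mathcal B_{r_1})$. Hence
$$\mathcal W\cap H(\operatorname{int}\mathcal B_{r_1})=\mathcal W\cap H(\mathcal B_{r_1})$$
is nonempty, open and closed in $\mathcal W$, so it equals $\mathcal W$. Since $|H(0)|\le\delta$, we have $0\in\mathcal W$. This yields an equilibrium $x_e\in\operatorname{int}\mathcal B_{r_1}$ of $\hat f$, and (10) gives (7).

**Step 4: Domain of attraction.** Solutions of $\hat f$ from $\mathcal B_{r_0}$ stay in $\mathcal B_r$, where $\hat f=f+p$. They therefore satisfy (9) with $a=x_e$.

Let $x\in\overline{\mathcal C}\setminus\mathcal B_{r_0}$, so that $|x-x_e|\ge r_0/2$. By Lemma 1, $\hat f^T(x)\in\mathcal B_{r_0}$, and $|\hat f^k(x)-x_e|\le C$ for $k\le T$, with $C$ independent of $x$ and $\hat f$. Hence (4) holds with $M:=M_0\lambda^{-T}\max\{1,2C/r_0\}$.

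**Step 5: Necessity.** Assume (c). For $a$ near the origin, the constant $b=a-f(a)$ lies in $\mathcal B_\delta$, and $a\in\overline{\mathcal C}$ is an equilibrium of $f+b$. Estimate (4) forces $x_e=a$. With $k=1$, it gives $|f(x)-f(a)|\le M\lambda|x-a|$ on $\overline{\mathcal C}$. Thus $f$ is Lipschitz near the origin.

Now assume uniform total stability with tolerance $\ell$, which implies (c). Let $G=g+q\in\mathcal F_\ell$, with $g=\lim f_{a_j,\varepsilon_j}$. Define
$$\hat f_j(x):=f(x)+a_j-f(a_j)+\varepsilon_j\,q\big(\pi_{\sqrt{\varepsilon_j}}(x-a_j)/\varepsilon_j\big).$$
The mismatch is $\ell$-Lipschitz and bounded by $|a_j-f(a_j)|+\ell\sqrt{\varepsilon_j}$. For large $j$, estimate (4) therefore applies, with equilibrium $a_j$. The maps $(\hat f_j)_{a_j,\varepsilon_j}$ converge locally uniformly to $G$, so
$$|G^k(y)|\le M\lambda^k|y|\qquad\forall y\in\mathbb R^n,\ k\ge0.\tag{11}$$
A bounded complete solution then satisfies $|y_i|\le M\lambda^k|y_{i-k}|\to0$ as $k\to\infty$. Hence $\ell$ is admissible.

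For $q=0$, the maps $\hat f_j$ are constant perturbations of $f$. So (c) alone gives (11) for all tangent maps, and implies both (a) and (b).

**Step 6: Attractivity of the tangent maps.** We show that (b) implies (a). Suppose that $g\in\mathcal T$ has a bounded complete solution with $y_0\ne0$. Then $y_{-k}\neq0$ for all $k\ge0$. There exist $c>0$ and $k_j\to\infty$ such that
$$|y_{-k}|\ge c\,|y_{-k_j}|\qquad\text{for }0\le k\le k_j.$$
Indeed, if $\inf_{k\ge0}|y_{-k}|>0$, take $k_j=j$. Otherwise, let $k_j$ minimize $|y_{-k}|$ over $0\le k\le j$.

Put $\varepsilon_j:=|y_{-k_j}|$. Along a subsequence, $g_{0,\varepsilon_j}\to\tilde g\in\mathcal T$ and $y_{-k_j}/\varepsilon_j\to\tilde y$. Then $|\tilde g^k(\tilde y)|\ge c$ for all $k$, contrary to (b).

We have proved (a)⇒(d)⇒(c)⇒(b)⇒(a). By Steps 1–5, the tolerances for uniform total stability are exactly the admissible numbers, and there is no largest one. They therefore form the interval $[0,\ell^*)$. ∎

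**Remark 2.** If $f$ is $C^1$ near the origin, its only tangent map is the Jacobian $J$ at zero, and local exponential stability gives (a). A bound on the Jacobian mismatch over a ball gives the Lipschitz bound in (3) on that ball. We thus recover [1, Theorem 1], for a larger class of perturbations and with the optimal tolerance. For instance, let $f(x)=x/2$. Every element of $\mathcal F_\ell$ is a contraction when $\ell<1/2$, and $\mathrm{id}\in\mathcal F_{1/2}$, so $\ell^*=1/2$. The explicit Jacobian bound [1, eq. (19)] is below $0.12$ for this system.

**Remark 3.** For $f$ Lipschitz near the origin, the criterion has a finite-horizon form. It holds if and only if there is $N\ge1$ such that
$$\big|(f+a-f(a))^N(x)-a\big|\le\tfrac12|x-a|$$
for all $x$ and $a$ near zero. This inequality follows from (c). Conversely, it gives $|g^N(y)|\le|y|/2$ for all $g\in\mathcal T$, which implies (a).

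### 2.2. Piecewise smooth systems

We call a continuous map $P:\mathbb R^n\to\mathbb R^n$ *piecewise linear* if there are vectors $\nu_1,\dots,\nu_m$ such that $P$ agrees with a linear map on each cone
$$\{x:\ \varsigma_i\nu_i^\top x\ge0\ \ \forall i\},\qquad\varsigma\in\{-1,1\}^m.$$
Such a map is Lipschitz and positively homogeneous.

**Assumption 2.** There is a piecewise linear map $P$ with $\operatorname{Lip}(f-P;\mathcal B_r)\to0$ as $r\to0$.

This holds when $f(x)=\varphi(x,\alpha(x))$, with $\varphi$ of class $C^1$ and $\alpha$ continuous and piecewise affine with finitely many pieces. One obtains $P$ by linearizing $\varphi$ and keeping the pieces of $\alpha$ that meet at the origin.

**Theorem 2.** *Let Assumptions 1 and 2 hold. The following statements are equivalent.*

*(i) System (1) is totally stable with some positive tolerance.*

*(ii) System (1) is uniformly totally stable with some positive tolerance.*

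*(iii) For every $b\in\mathbb R^n$, the system $x^+=P(x)+b$ has a globally asymptotically stable equilibrium.*

*Moreover, (1) is not totally stable, even nonuniformly, with any tolerance $\ell>\ell^*$.*

*Proof.* The implication (ii)⇒(i) is immediate.

**Step 1: Tangent maps.** We claim that, on any given ball, each $g\in\mathcal T$ coincides with $P_{a,1}$ for some $a$. By Assumption 2 and homogeneity, $g=\lim P_{w_j,1}$ for some sequence $(w_j)$. Pass to a subsequence along which each $\nu_i^\top w_j$ converges in $[-\infty,\infty]$, and let $I$ be the set of indices with a finite limit.

Write $w_j=u_j+v_j$, with $u_j$ in the span of $\{\nu_i:i\in I\}$ and $v_j$ orthogonal to it. Then $u_j$ converges to some $u$. Also, $\nu_i^\top v_j=0$ for $i\in I$, while $\nu_i^\top v_j\to\pm\infty$ for $i\notin I$.

For $z$ in a fixed ball and $j$ large, $v_j$ and $v_j+z$ lie in a common cone. Its signs can be taken to be those of $\nu_i^\top z$ for $i\in I$ (with $+1$ at zero), and those of the infinite limits for $i\notin I$. Hence $P(v_j+z)-P(v_j)$ does not depend on $j$. It follows that, on each ball, $P_{u+v_j,1}$ is eventually independent of $j$. These maps converge to $g$, because $P$ is Lipschitz and $u_j\to u$. The claim follows.

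**Step 2: (iii) implies (ii).** Suppose that a tangent map has a nonzero bounded complete solution $(y_k)$. By Step 1, it is a solution of some $P_{a,1}$. Then $a$ and $(a+y_k)$ are distinct bounded complete solutions of $P+a-P(a)$, contrary to (iii). So Theorem 1(a) holds.

**Step 3: (i) implies (ii).** Let (1) be totally stable with tolerance $\ell>0$ and amplitude $\delta$. We show that every $\ell_1\in[0,\ell)$ is admissible. This gives (ii) by Theorem 1, and also $\ell\le\ell^*$.

Otherwise, by Step 1, some $P_{a,1}+q$ with $q(0)=0$ and $\operatorname{Lip}(q)\le\ell_1$ has a nonzero bounded complete solution $(y_k)$. Choose $r>0$ such that
$$\mathcal B_r\subseteq\underline{\mathcal C},\qquad\operatorname{Lip}(f-P;\mathcal B_r)\le\ell-\ell_1,\qquad\ell r\le\delta/2.$$
Define
$$F(x):=P(x)+\varepsilon(a-P(a))+\varepsilon q(x/\varepsilon-a),\qquad\hat f:=f+(F-f)\circ\pi_r.$$
The mismatch is $\ell$-Lipschitz and bounded by $|F(0)|+\ell r$. For small $\varepsilon>0$, the map $\hat f$ is therefore a continuous $(\delta,\ell)$-perturbation. It has the two distinct complete solutions $\varepsilon a$ and $(\varepsilon(a+y_k))$ in $\mathcal B_r$, which contradicts total stability.

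**Step 4: (ii) implies (iii).** Each $P_{a,1}=\lim_{\varepsilon\to0}f_{\varepsilon a,\varepsilon}$ is a tangent map. By (11), every equilibrium of $P+b$ is therefore globally exponentially stable. To find one, apply Theorem 1 to $\hat f:=f+(P+\varepsilon b-f)\circ\pi_r$, taking first $r$ and then $\varepsilon$ small. By (7), $|x_e|\le\gamma\varepsilon|b|\le r$. Hence $x_e/\varepsilon$ is an equilibrium of $P+b$. ∎

The next two examples show that the criterion lies strictly between exponential stability and contraction.

**Example 1.** The skew tent map $f(x)=-2\max\{x,0\}$ satisfies $f^2=0$. For every $b>0$, the only equilibrium of $f+b$ is $b/3$, where the slope is $-2$. So "$C^1$" cannot simply be replaced by "Lipschitz" in [1, Theorem 1].

**Example 2.** This example uses the familiar instability of switching between two nilpotent matrices. Write $[c]_+=\max\{c,0\}$ and consider, on $\mathbb R^3$,
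$$f(x)=\Big(-\tfrac12x_1,\ \ 2\min\{[x_1]_+,|x_3|\},\ \ 2\min\{[-x_1]_+,|x_2|\}\Big).$$
This map is piecewise linear. Given $b$, set $a_1=2b_1/3$ and suppose that $a_1\ge0$, the other case being symmetric. With $a_3=b_3$ and $a_2=b_2+2\min\{a_1,|a_3|\}$, the system $x^+=f(x)+b$ satisfies
$$|x_1^+-a_1|=\tfrac12|x_1-a_1|,\qquad|x_3^+-a_3|\le2|x_1-a_1|,$$
$$|x_2^+-a_2|\le2|x_1-a_1|+2|x_3-a_3|.$$
Thus $a$ is globally exponentially stable, and Theorem 2 gives uniform total stability.

On the other hand, if $0<\tau\le4^{-k}\varepsilon$, the solutions of $f$ from $(\varepsilon,0,0)$ and $(\varepsilon,0,\tau)$ are at distance $2^k\tau$ at time $k$. Hence $\operatorname{Lip}(f^k;\mathcal B_r)\ge2^k$ for all $k$ and $r>0$. So $f$ is not a contraction near the origin in any metric Lipschitz equivalent to the Euclidean one. It is not differentiable at the origin either.

### 2.3. About the Lipschitz condition

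The Lipschitz condition in Theorem 1 is necessary even when uniformity is not required.

**Proposition 1.** *Let Assumption 1 hold. If (1) is totally stable with tolerance $\ell>0$, then $f$ is Lipschitz near the origin, with constant at most $n/(2\ell)$.*

*Proof.* Let $\mathcal U\subset\underline{\mathcal C}$ be an open ball about the origin on which $|a-f(a)|\le\delta/2$. For $a\in\mathcal U$ and a matrix $Q$ with $|Q|\le\ell$, the map
$$x\mapsto f(x)+a-f(a)+Q\,\pi_{\delta/(2\ell)}(x-a)$$
is a $(\delta,\ell)$-perturbation fixing $a$. So $a$ is locally exponentially stable for it. Taking $Q=0$ shows that $\limsup_{x\to a}|f(x)-f(a)|/|x-a|$ is finite at every $a\in\mathcal U$. By Stepanov's theorem [15, 3.1.9], a map with this property is differentiable almost everywhere.

Let $J$ be the Jacobian at a point of differentiability. By the chain rule and exponential stability, $J\pm Q$ are Schur matrices. Choose unit vectors with $u^\top Jv=|J|$, and set $Q=\ell vu^\top$. Then
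$$4\ell|J|=\operatorname{tr}\big((J+Q)^2\big)-\operatorname{tr}\big((J-Q)^2\big)\le2n.$$

By Fubini's theorem, for almost every pair $(x,x')\in\mathcal U^2$, the map $f$ is differentiable at almost every point of the segment joining them. Along such a segment, each component of $f$ has finite Dini derivatives, so it maps null sets to null sets. A continuous function with this property and an essentially bounded derivative is absolutely continuous [16, Chs. VII and IX]. Integration gives $|f(x)-f(x')|\le\frac{n}{2\ell}|x-x'|$. Continuity extends this bound to all pairs. ∎

### 2.4. About uniformity

We now show that uniformity cannot be removed from Theorem 1(d), and that Assumption 2 cannot be weakened to Lipschitz continuity in the implication (i)⇒(ii) of Theorem 2.

**Theorem 3.** *There is a globally Lipschitz map $f:\mathbb R^{20}\to\mathbb R^{20}$, with globally asymptotically stable origin, such that the following holds for every choice of the sets in Assumption 1. System (1) is totally stable with a positive tolerance, but it is not uniformly totally stable with any tolerance.*

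The construction uses an oscillation of period five that drives a binary counter, the classical adding machine. The oscillation can last arbitrarily long, but no perturbation with a small Lipschitz constant can sustain it forever. In this subsection, $|\cdot|$ and $\operatorname{Lip}$ refer to the maximum norm.

**The counter.** Identify sequences $\omega\in\{0,1\}^{\mathbb N}$ with the $2$-adic integers $\sum_{i\ge0}\omega_i2^i$, and put $\omega_{-1}=0$. Define
$$\Theta(\omega):=\sum_{i\ge0}10^{-i}\omega_i(1+\omega_{i-1}),$$
and let $\mathcal K$ be the range of $\Theta$, which is compact. If $\omega$ and $\omega'$ agree in all digits below $i$, then
$$\Big|\,10^i|\Theta(\omega)-\Theta(\omega')|-|\omega_i-\omega_i'|(1+\omega_{i-1})\Big|\le\tfrac29.\tag{12}$$
Thus $\Theta$ is injective. Adding one preserves the first digit at which two sequences differ, so $\sigma(\Theta(\omega)):=\Theta(\omega+1)$ is $3$-Lipschitz on $\mathcal K$.

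Let $\tau_m(\Theta(\omega))$ be the part of the sum with $i\ge m$. For two sequences agreeing below digit $m$, the differences of $\tau_m$ and of $\Theta$ are equal. For other pairs, the first is at most $\frac{20}{9}10^{-m}$ in absolute value, and the second is at least $\frac{70}{9}10^{-m}$. So $\tau_m$ is $1$-Lipschitz. Extend $\sigma$ and $\tau_m$ to $\mathbb R$, affinely on the bounded gaps of $\mathcal K$ and by constants on the unbounded ones.

For $\rho\ge0$, define $\psi(\theta,\rho)$ as follows. It equals $\tau_m(\theta)$ at $\rho=10^{-m-3}$ and is affine in $\rho$ between consecutive such values. It equals $\tau_0(\theta)$ for $\rho\ge10^{-3}$ and vanishes at $\rho=0$. Since $|\tau_m-\tau_{m+1}|\le2\cdot10^{-m}$, the function $\psi$ is $1$-Lipschitz in $\theta$ and $\Lambda$-Lipschitz in $\rho$, with $\Lambda:=2500$. If $\omega$ and $\omega'$ first differ at digit $m$, then
$$|\psi(\Theta(\omega),\rho)-\psi(\Theta(\omega'),\rho)|\ge\tfrac79\,10^{-m}\qquad\forall\rho\ge10^{-m-3}.\tag{13}$$

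**The oscillator.** The state is $x=(s,y_1,\dots,y_5)$, with $s\in\mathbb R^5$ and blocks $y_j=(\theta_j,v_j)\in\mathbb R\times\mathbb R^2$. Indices are taken modulo five, and $\mathbf e_j$ are the unit vectors of $\mathbb R^5$. For $\eta\ge0$, set
$$\rho_j:=\max\{|s-\mathbf e_j|,\ \operatorname{dist}(\theta_j,\mathcal K),\ |v_j|,\ |\theta_{j-1}|,\ \eta\},\qquad\beta_j:=[1-3\rho_j]_+.$$
Define $\Phi_\eta$ by
$$\begin{aligned}s_{j+1}^+&=0.9\,s_j+0.1\,\beta_j,\\ y_{j+1}^+&=\min\{1,2\beta_j\}\,\big(\sigma(\theta_j),\ \Lambda\rho_j,\ \psi(\theta_j,\rho_j)\big).\end{aligned}\tag{14}$$
Write $\Phi_\eta=A+G_\eta$ and $G_\eta=\sum_jG_\eta^{(j)}$. Here $A$ is linear with $|A|=0.9$, and $G^{(j)}_\eta$ collects the terms containing $\beta_j$.

Each $G_\eta^{(j)}$ is a fixed bounded Lipschitz function of $(\theta_j,\rho_j)$. The supports lie in the disjoint sets $\{|s-\mathbf e_j|\le1/3\}$. Fix $C_0\ge1$, independent of $\eta$, that bounds the values and the Lipschitz constants of $G_\eta$ and of all $G_\eta^{(j)}$.

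**Lemma 2.** *There is $\ell_0\in(0,10^{-3}]$ such that the following holds whenever $\eta>0$ and $\operatorname{Lip}(p)\le\ell_0$. Each map $A+G_\eta^{(j)}+p$ is a contraction in some norm, and every nonempty compact set $\mathcal S$ with $(\Phi_\eta+p)(\mathcal S)=\mathcal S$ is a single point.*

*Proof.* The constants implicit in $O(\ell_0)$ do not depend on $\eta$, $p$ or $\mathcal S$. We take $\ell_0$ small in terms of these constants.

**Step 1: Contraction.** Use the norm $\max_i|x_i|/w_i$ with the following weights: $0.92^{k-1}$ for $s_{j+k}$, $k=1,\dots,5$; $2C_0$ for $y_{j+1}$; and $1$ for the other blocks. The map $G_\eta^{(j)}$ does not depend on $y_{j+1}$, and $\beta_j$ is $3$-Lipschitz. Hence the Lipschitz constant of $A+G^{(j)}_\eta$ in this norm is at most
$$\max\{0.9\cdot0.92^4+0.3,\ \ 0.9/0.92,\ \ 1/2\}<0.98.$$
This proves the first claim for small $\ell_0$. It also proves the second when at most one $\beta_j$ is not identically zero on $\mathcal S$. We assume from now on that at least two are not, and derive a contradiction.

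**Step 2: A sustained oscillation.** Invariance gives $\operatorname{diam}\mathcal S\le0.95\operatorname{diam}\mathcal S+2C_0$. So $\operatorname{diam}\mathcal S\le40C_0$, and $p$ varies by $O(\ell_0)$ on $\mathcal S$. Every point of $\mathcal S$ lies on a complete solution $x(t)$ in $\mathcal S$. Iterating the equation for $s$ gives
$$s_k(t)=c_k+B_k(t)+O(\ell_0),\qquad B_k(t):=0.1\sum_{\nu\ge1}0.9^{\nu-1}\beta_{k-\nu}(x(t-\nu)),\tag{15}$$
where $c_k$ depends neither on $t$ nor on the solution. The weights in $B_k$ sum to one. Each of the five functions $\beta_j$ carries a total weight of at most $0.1/(1-0.9^5)<1/4$.

Put $d_k:=\min_{\mathcal S}(1-\beta_k)$. Choose distinct $i,j$ with $d_i\le d_j\le d_k$ for all $k\ne i$. Then $d_j<1$, and $0\le B_i\le1-\frac34d_j$. There are points $x',x''\in\mathcal S$ with $\rho_i(x')=d_i/3$ and $\rho_j(x'')=d_j/3$. Their coordinates $s_i$ differ by at least $1-\frac23d_j$. By (15),
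$$1-\tfrac23d_j\le1-\tfrac34d_j+O(\ell_0),$$
so $d_j=O(\ell_0)$. Every coordinate $s_k$ is then $O(\ell_0)$ at $x'$ or at $x''$. Since $B_k\ge0$, this gives $c_k\le O(\ell_0)$. Hence $s_k(t)\le B_k(t)+\kappa$ for all $k$ and $t$, with $0<\kappa=O(\ell_0)$.

Take a complete solution in $\mathcal S$ with $x(0)=x'$, and set
$$\rho(t):=\rho_{i+t}(x(t)),\qquad U(t):=1-B_{i+t}(t)\in[0,1].$$
Then
$$U(t+1)=0.9\,U(t)+0.1\min\{1,3\rho(t)\},\qquad\rho(t)\ge1-s_{i+t}(t)\ge U(t)-\kappa.\tag{16}$$
If $U(t)\ge2\kappa$, these relations give $U(t+1)\ge U(t)$. Therefore, for $t\le0$,
$$U(t)\le\max\{2\kappa,U(0)\}\le\max\{2\kappa,\rho(0)+\kappa\}=O(\ell_0).$$
By (16), $\rho(t)=O(\ell_0)$ for $t<0$. A subsequential limit of the shifts $x(\cdot-5\nu)$, as $\nu\to\infty$, is a complete solution in $\mathcal S$ for which
$$\bar\rho:=\sup_{t\in\mathbb Z}\rho(t)=O(\ell_0).$$
We work with this solution from now on.

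**Step 3: Rigidity of the counter.** Call block $i+t$ *active* at time $t$, and denote it by $(\theta(t),v(t))$. Since $\bar\rho$ is small, the active block at time $t+1$ equals
$$\big(\sigma(\theta(t)),\ \Lambda\rho(t),\ \psi(\theta(t),\rho(t))\big)$$
plus the corresponding block of $p(x(t))$. Every inactive block at time $t+1$ equals the corresponding block of $p(x(t))$.

Choose $\omega(t)$ with $|\theta(t)-\Theta(\omega(t))|\le\bar\rho$, and define the counting error
$$E(t):=\Theta(\omega(t+1))-\Theta(\omega(t)+1).$$
It lies within $4\bar\rho$ of the $\theta_{i+t+1}$-component of $p(x(t))$. The inactive coordinate $\theta_{i+t-1}(t)$ is a component of $p(x(t-1))$, and it is bounded by $\bar\rho$. Letting $t$ vary, we see that all five $\theta$-components of $p$ are $O(\ell_0)$ on $\mathcal S$. Hence $E(t)=O(\ell_0)$.

We prove by induction on $m\ge0$ that
$$\bar\rho\le10^{-m-2},\qquad\omega(t+1)\equiv\omega(t)+1\pmod{2^{m+1}}\quad\forall t.\tag{17}$$
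For $m=0$, this follows from (12) when $\ell_0$ is small.

Assume (17), and write $h=10^{-m}$ and $t'=t-5\cdot2^m$. The same block is active at $t$ and $t'$, and $\omega(t)$ and $\omega(t')$ first differ at digit $m$. Let $D:=\sup_t|x(t)-x(t')|$. The $s$-components and the active blocks differ by at most $\frac{20}9h+2\bar\rho\le3h$. The inactive blocks differ by at most $\ell_0D$. Thus $D\le3h$, and
$$|p(x(t))-p(x(t'))|\le0.003\,h.$$

Since $|v(t+1)-v(t'+1)|\le0.02\,h$, both
$$\Lambda|\rho(t)-\rho(t')|\qquad\text{and}\qquad|\psi(\theta(t),\rho(t))-\psi(\theta(t'),\rho(t'))|$$
are at most $0.023\,h$. The Lipschitz bounds on $\psi$ give
$$|\psi(\Theta(\omega(t)),\rho(t))-\psi(\Theta(\omega(t')),\rho(t))|\le0.066\,h.$$
By (13), $\rho(t)<10^{-m-3}$ for every $t$. So $\bar\rho\le10^{-m-3}$.

It follows that $|E(t)-E(t')|\le8\bar\rho+0.003\,h\le0.11\cdot10^{-m-1}$. By (12), $10^{m+1}|E(t)|$ lies within $2/9$ of an integer $Z(t)$. This integer is $0$ if $\omega(t+1)$ and $\omega(t)+1$ share digit $m+1$, and it is $1+\omega_m(t+1)$ otherwise. Since $4/9+0.11<1$, we have $Z(t)=Z(t')$. But $\omega_m(t+1)\ne\omega_m(t'+1)$, so both integers vanish. This proves (17) for $m+1$.

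We conclude that $\bar\rho=0$, which contradicts $\bar\rho\ge\eta>0$. ∎

*Proof of Theorem 3.* For $k\ge1$, put $a_k:=2^{-k}(\mathbf e_1,0)$ and $\varepsilon_k:=4^{-k}/(200C_0)$. Define
$$f(x):=Ax+\sum_{k\ge1}\varepsilon_k\,G_{1/k}\big((x-a_k)/\varepsilon_k\big).\tag{18}$$
The $k$-th term is supported in $\mathcal Z_k:=\{x:|s-2^{-k}\mathbf e_1|\le2\varepsilon_k\}$. This set is at distance at least $2^{-k-2}$ from every other $\mathcal Z_{k'}$. Since the supports are disjoint, the sum is $2C_0$-Lipschitz. Also, $f(0)=0$.

**Step 1: Global attraction.** Let $F=f+p$ with $\operatorname{Lip}(p)\le\ell_0$. Every sufficiently large closed cube $\mathcal Q$ centered at the origin is forward invariant. The set $\mathcal S:=\bigcap_mF^m(\mathcal Q)$ is nonempty and compact, satisfies $F(\mathcal S)=\mathcal S$, and attracts $\mathcal Q$.

If $\mathcal S$ meets no $\mathcal Z_k$, it is a point, because $A+p$ is a contraction. Otherwise, let $k$ be the least index such that it meets $\mathcal Z_k$. As in Lemma 2,
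$$\operatorname{diam}\mathcal S\le40C_0\varepsilon_k<2^{-k-2},$$
so $\mathcal S$ meets no other $\mathcal Z_{k'}$. Then $(\mathcal S-a_k)/\varepsilon_k$ is invariant under $\Phi_{1/k}+\tilde p$, where
$$\tilde p(y):=\big(p(a_k+\varepsilon_ky)+Aa_k-a_k\big)/\varepsilon_k.$$
By Lemma 2, $\mathcal S$ is again a point. Since $\mathcal Q$ is arbitrarily large, $F$ has a globally attractive equilibrium $x_e$.

**Step 2: Local exponential stability.** If the $s$-component of $x_e$ is nonzero, then near $x_e$ the map $F$ coincides with $A+p$ or with a rescaled copy of a contraction from Lemma 2. If that component is zero, we use $|f(x)-Ax|\le0.01|s|$, which follows from (18). It gives $|F(x)-x_e|\le0.92|x-x_e|$. In both cases, $x_e$ is locally exponentially stable. Taking $p=0$ shows that the origin of (1) is globally asymptotically stable.

**Step 3: Total stability.** Choose a Euclidean ball $\mathcal B_{2r}\subset\operatorname{int}\underline{\mathcal C}$, and take $\delta_0$ from Lemma 1 applied to $r$. Let $\hat f$ be a $(\delta_0,\ell_0/\sqrt{20})$-perturbation in the Euclidean sense of (3). Then $p:=(\hat f-f)\circ\pi_{2r}$ is $\ell_0$-Lipschitz in the maximum norm, and $\hat f=f+p$ on $\mathcal B_{2r}$. Solutions of $\hat f$ from $\overline{\mathcal C}$ eventually stay in $\mathcal B_r$. They therefore converge to the equilibrium of $f+p$, which lies in $\mathcal B_r$ and is locally exponentially stable for $\hat f$.

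**Step 4: Failure of uniformity.** We have $G_\eta(0)=0$ and $2^{-k-2}/\varepsilon_k\to\infty$. So $f_{a_k,\varepsilon_k}=\Phi_{1/k}$ on any given ball for large $k$, and $\Phi_0$ is a tangent map. It has the following nonzero bounded complete solution. At time $t\in\mathbb Z$, take $s=\mathbf e_t$ and $y_t=(\Theta(t),0)$, with $t$ read as a $2$-adic integer in $\Theta(t)$, and let the other blocks be zero. Hence statement (a) of Theorem 1 fails, and so does (c). ∎

## 3. Application to integral action

Consider a plant with a generalized integrator, as in [1, Section 3]:
$$\xi^+=\varphi(\xi,u),\qquad y=h(\xi,u),\qquad z^+=z+\chi(\xi,y),\qquad u=\alpha(\xi,z).\tag{19}$$
The maps $\varphi$, $h$ and $\alpha$ are continuous. The map $\chi$ is $C^1$, and $\chi(\xi,y)=0$ if and only if $y=0$. Let $f$ be the closed-loop map for $x=(\xi,z)$.

Replacing $(\varphi,h)$ by $(\hat\varphi,\hat h)$ gives the perturbed loop $\hat f$. We measure the mismatch by
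$$\Delta(x)=(\Delta_\xi(x),\Delta_y(x)):=(\hat\varphi-\varphi,\ \hat h-h)(\xi,\alpha(x)).$$
The next result removes the differentiability of the plant, the output and the stabilizer from [1, Proposition 3].

**Proposition 2.** *Let $f$ satisfy Assumption 1, with $\mathcal D$ compact, and one of the statements of Theorem 1. Suppose that $x\mapsto h(\xi,\alpha(x))$ is Lipschitz on $\underline{\mathcal C}$. Then there exist $\bar\delta>0$, $M\ge1$ and $\lambda\in(0,1)$ with the following property. If*
$$|\Delta|\le\bar\delta\ \text{ on }\mathcal D,\qquad\operatorname{Lip}(\Delta;\underline{\mathcal C})\le\bar\delta,$$
*then the perturbed loop has an equilibrium satisfying (4), and its output converges exponentially to zero from every initial state in $\overline{\mathcal C}$.*

*Proof.* Put $w(x):=(\xi,h(\xi,\alpha(x)))$ and $d(x):=(0,\Delta_y(x))$. Then
$$\hat f-f=\big(\Delta_\xi,\ \chi(w+d)-\chi(w)\big).$$
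Take $\bar\delta\le1$ and a closed ball containing the unit neighborhood of $w(\mathcal D)$. On this ball, let $L_\chi$ bound the Jacobian of $\chi$, and let $\varpi$ be a modulus of continuity of that Jacobian.

The second component of $\hat f-f$ is bounded by $L_\chi\bar\delta$ on $\mathcal D$. Varying first $w$ and then $d$ shows that its Lipschitz constant on $\underline{\mathcal C}$ is at most
$$\varpi(\bar\delta)\operatorname{Lip}(w;\underline{\mathcal C})+L_\chi\bar\delta.$$
Both bounds tend to zero with $\bar\delta$, so Theorem 1 applies for small $\bar\delta$.

At the equilibrium, $z^+=z$, which forces the perturbed output to vanish. This output is a Lipschitz function of $x$ on $\underline{\mathcal C}$, and $x_e\in\operatorname{int}\underline{\mathcal C}$. Its exponential convergence follows from (4). ∎

When $\varphi$ and $h$ are $C^1$ and $\alpha$ is continuous and piecewise affine, Assumption 2 holds. The hypothesis from Theorem 1 can then be checked through Theorem 2(iii), that is, on the linearized plant with the local pieces of the controller, under constant disturbances.

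## 4. Conclusion

For a continuous discrete-time system with an asymptotically stable equilibrium, we characterized uniform total stability and its exact Lipschitz tolerance. The property is decided by constant disturbances, and it requires neither differentiability nor contraction. For $C^1$ plants under continuous piecewise affine feedback, the same criterion characterizes total stability without uniformity. Closed loops with integral action that satisfy the criterion retain exact regulation under small model errors. For general Lipschitz maps the two notions of total stability differ, and a characterization of the nonuniform one remains open.
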